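\documentclass[11pt,floatfix]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\B}{\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ring}{\mathcal{R}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Random Field Ising Model in two dimensions: the plaquette Cluster
Variational free energy can have exponentially many minima}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In simulations of the two-dimensional Random Field Ising Model, the Bethe
approximation has many solutions, whereas the plaquette Cluster Variational
Method (CVM) has at most a few. We ask whether the plaquette removes the
multiplicity or only moves it to larger samples. For $N$ spins on a torus with
unit couplings, we prove that with high probability the plaquette free energy has
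at least $e^{cN}$ local minima, all of them fixed points of Generalized Belief
Propagation. For bimodal fields $\pm H$ this holds for every $0<H<4$ at low
enough temperature, and for every $T$ below the Kikuchi temperature
$T_c\simeq2.4257$ at weak enough $H>0$. For Gaussian fields it holds at every
positive variance and every $T<T_c$. Any two of these minima have opposite
magnetizations on a positive fraction of the sites. The value $H=4$ is sharp: for
$H\ge4$, at any temperature, every fixed point has all its magnetizations
aligned with the fields.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The equilibrium phase diagram of the Random Field Ising Model (RFIM) on the
square lattice is trivial. The random field destroys long range order
\cite{ImryMa,AW}, and there is no spin glass phase \cite{KRZ}. When a variational
approximation to this model has several solutions, they belong to the
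approximation. The model is therefore a good place to learn how quickly such
solutions disappear as the approximation is improved.

The usual first step beyond the Bethe approximation is Kikuchi's Cluster
Variational Method (CVM) on plaquettes \cite{Kikuchi,Pelizzola}. Its stationary
points are the fixed points of Generalized Belief Propagation (GBP) \cite{YFW}.
Dom\'{\i}nguez, Lage-Castellanos and Mulet \cite{DLM} compared the two
approximations on single instances of the RFIM. Belief Propagation found many
solutions, which differed by flips of blocks of spins. GBP usually found one, and
at most three. They suggested that the Bethe solutions are discarded by the
better approximation. Does the plaquette really remove the multiplicity, or does
it only move it to larger samples?

Multiple Bethe solutions of the RFIM have also been studied numerically on random
graphs \cite{PRT}, and Belief Propagation fixed points have been counted
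algebraically \cite{Watanabe}. For the Edwards--Anderson model, GBP fixed points
have been compared numerically with metastable states \cite{LMR}. We know of no
rigorous lower bound on the number of plaquette-CVM minima of the RFIM.

There is a reason to think that the plaquette might be special. A mixture of the
all-up and all-down configurations has negative Bethe entropy, which produces a
barrier between the two. Its plaquette entropy is zero, because the counting
numbers per site add up to $1-2+1=0$. At leading order the barrier is absent. In
addition, the GBP equations lack the evident monotonicity of the Bethe equations
of a ferromagnet, so solutions cannot simply be constructed by monotone iteration.

In this work we show that the multiplicity nevertheless survives. The number of
local minima is exponential in the volume for bimodal fields with $0<H<4$ at low
enough temperature, for weak enough bimodal fields at any $T<T_c$, and for
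Gaussian fields at any $T<T_c$ (Theorem~\ref{th:many}). The first range extends
well beyond the ordered region found numerically in \cite{DLM}. It cannot be
enlarged in $H$, since for $H\ge4$ all solutions have the same pattern of signs
(Theorem~\ref{th:one}).

The proof exhibits a finite block of fields that is bistable whatever happens in
the rest of the sample. Several of its ingredients are classical. The use of rare
regions goes back to Griffiths \cite{Griffiths}; see \cite{NS} for metastable spin
configurations in disordered models. Local minima are obtained by showing that a
constraint is inactive, as in \cite{KS}. We decompose the free energy into
terms that can be minimized simultaneously \cite{HS}, and we copy a cell by
reflections, as in the chessboard estimates \cite{FILS}.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:cvm} the
approximation. The two theorems are stated and proved in
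Section~\ref{sec:single}, and Section~\ref{sec:conc} discusses their scope. The
Appendix determines the global minima in zero field.

\section{The Model}
\label{sec:model}

There are $N=L^2$ spins $\sigma_i=\pm1$ on the $L\times L$ torus, $L\ge4$, with
Hamiltonian
\[
\mathcal H(\sigma)=-\sum_{\langle i,j\rangle}\sigma_i\sigma_j-\sum_i h_i\sigma_i
\]
at temperature $T=1/\B>0$. The fields $h_i$ are independent and identically
distributed. In the bimodal model of \cite{DLM} they equal $\pm H$ with equal
probability. The critical temperature of the plaquette approximation for the pure
ferromagnet is \cite{KW,Kikuchi}
\[
T_c=2\Big/\ln\frac{5+\sqrt{17}}{4}\simeq2.4257 .
\]

\section{Plaquette-CVM and its stationary points}
\label{sec:cvm}

A \emph{state} $b$ assigns a probability distribution $b_P$ to each plaquette $P$,
with consistent marginals $b_E$ on links and $b_i$ on sites. For a set $A$ of
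sites contained in a plaquette, let $b[A]$ be the mean of
$\sigma_A=\prod_{i\in A}\sigma_i$, and put $m_i=b[\{i\}]$. The numbers $b[A]$,
$A\ne\emptyset$, are free coordinates. Their only constraint is
\begin{equation}
b_P(\sigma)=2^{-4}\sum_{A\subset P}b[A]\,\sigma_A\ge0 .
\label{eq:coord}
\end{equation}
With $S$ the Shannon entropy, the plaquette free energy is
\[
F(b)=\langle\mathcal H\rangle_b-T\Big(\sum_PS(b_P)-\sum_ES(b_E)+\sum_iS(b_i)\Big)
=\sum_P\varphi_P(b_P),
\]
where, for a distribution $\pi$ on $P$,
\begin{align*}
\varphi_P(\pi)&=-\frac12\sum_{E\subset P}\pi[E]-\frac14\sum_{i\in P}h_i\,\pi[\{i\}]
-T\hat S(\pi),\\
\hat S(\pi)&=S(\pi)-\frac12\sum_{E\subset P}S(\pi_E)+\frac14\sum_{i\in P}S(\pi_i).
\end{align*}
The first two terms of $\varphi_P$ are the \emph{energy} of $\pi$. We call
$e_P(b)=\varphi_P(b_P)-\min\varphi_P\ge0$ the \emph{excess} of $P$.

Any $\pi$ extends to a state on the square lattice by repeated reflection in
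lattice lines. If the fields have period two in both directions and $\pi$
minimizes $\varphi_P$, this state has zero excess everywhere.

A \emph{solution} is a stationary point of $F$ at which all $b_P$ are strictly
positive. Solutions are exactly the positive fixed points of parent-to-child GBP
\cite{YFW}. For a region $R$, the derivative of $S(b_R)$ with respect to $b[A]$ is
minus the coefficient of $\sigma_A$ in $\ln b_R$. So at a solution each $b_P$ is an
Ising measure on a cycle of length four, with couplings $W^P_E$ and fields
$a^P_i$. Let $W^E,a^E_i$ be the coupling and fields of $b_E$, and let
$a_i=\artanh m_i$. The remaining stationarity conditions are
\begin{equation}
W^P_E+W^{P'}_E-W^E=\B,\qquad
\sum_{P\ni i}a^P_i-\sum_{E\ni i}a^E_i+a_i=\B h_i ,
\label{eq:stat}
\end{equation}
where $P,P'$ are the two plaquettes containing $E$.

Let $P=(ijkl)$ and $E=(ij)$. Summing over $\sigma_k,\sigma_l$ along the path
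$i,l,k,j$ produces a factor $\exp(U^P_E\sigma_i\sigma_j+u_i\sigma_i+u_j\sigma_j)$.
With $f(W,x)=\artanh(\tanh W\tanh x)$, conditioning on $\sigma_j=\pm1$ gives
\begin{equation}
u_i\pm U^P_E=f\big(W^P_{il},\,a^P_l+f(W^P_{lk},\,a^P_k\pm W^P_{kj})\big).
\label{eq:chain}
\end{equation}
Consistency says that $W^E=W^P_E+U^P_E$ and $a^E_i=a^P_i+u_i$. Hence
\begin{equation}
W^{P'}_E=\B+U^P_E .
\label{eq:W}
\end{equation}

We need a criterion for a local minimum to lie away from the boundary of
\eqref{eq:coord}. The perturbation below is modelled on the corresponding
argument for the Bethe free energy \cite{YFW}.

\begin{lemma}
\label{lem:pos}
(i) $\min\varphi_P$ is strictly below the smallest energy of a configuration
on $P$. (ii) A local minimum $b$ of $F$ either is a solution or has
$\hat S(b_P)\le0$ for every $P$.
\end{lemma}

\begin{proof}
(i) Take a configuration of smallest energy and flip one spin with probability
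$t$. The energy changes by $O(t)$, while $\hat S=\frac14t\ln(1/t)+O(t)$.

(ii) Fix a site $i$ and flip its spin with probability $t$. For a region $R\ni i$,
let $z_R$ be the $b_R$-probability of the configurations whose flip at $i$ has
probability zero. Then $F$ changes by $-TZ\,t\ln(1/t)+O(t)$, where
\[
Z=\sum_{P\ni i}z_P-\sum_{E\ni i}z_E+z_{\{i\}}
=\frac12\sum_{i\in E\subset P}(z_P-z_E)+z_{\{i\}} .
\]
The event defining $z_E$ is contained in the one defining $z_P$, so every term in
the last expression is nonnegative. At a local minimum they all vanish. Thus both
values of $\sigma_i$ have positive probability, and the four $z_P$ and the four
$z_E$ have a common value $z(i)$.

If $z(j)=0$ for a neighbor $j$ of $i$, the support of $b_{(ij)}$ is closed under
flips of $\sigma_j$ and contains both values of $\sigma_i$. It is then full, and
$z(i)=0$. So either $z=0$ everywhere or $z>0$ everywhere. In the first case all
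$b_P$ have full support and $b$ is a solution.

In the second case, let $j,k$ be the neighbors of $i$ in a plaquette $P$. Since
$z_{(ij)}=z_P=z_{(ik)}$, the events ``the value of $\sigma_j$ forces $\sigma_i$''
and ``the value of $\sigma_k$ forces $\sigma_i$'' coincide almost surely. If
$z(i)<1$, these are events $\{\sigma_j=\text{const}\}$ and
$\{\sigma_k=\text{const}\}$. If $z(i)=1$, then $\sigma_i$ is a bijective function
of each of $\sigma_j,\sigma_k$. Either way, $\sigma_j$ and $\sigma_k$ determine each
other. This holds for both diagonals, so $S(b_E)=S(b_P)$ for all $E\subset P$.
Therefore $\hat S(b_P)=-S(b_P)+\frac14\sum_{i\in P}S(b_i)\le0$.
\end{proof}

\section{Results for single instances}
\label{sec:single}

\begin{theorem}
\label{th:many}
For each $\eta\in(0,4)$ there is $T_0(\eta)>0$, and for each $T<T_c$ there is
$H_0(T)>0$, with the following property. Suppose that the support of the field
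distribution contains $H$ and $-H$, and that one of these conditions holds:
\begin{enumerate}
\item[(a)] $0<H\le4-\eta$ and $T\le T_0(\eta)$;
\item[(b)] $T<T_c$ and $0<H\le H_0(T)$.
\end{enumerate}
Then for every $\Delta>0$ there is $c>0$ such that, for all large $L$, with
probability at least $1-e^{-cN}$, the free energy $F$ has at least $e^{cN}$ local
minima such that:
\begin{enumerate}
\item[(i)] each of them is a solution, hence a fixed point of GBP;
\item[(ii)] each has $F\le\min F+\Delta N$;
\item[(iii)] any two have magnetizations of opposite sign on at least $cN$ sites.
\end{enumerate}
\end{theorem}

A nondegenerate Gaussian has full support. By (b), the conclusion therefore holds
for Gaussian fields at every $T<T_c$, however large the variance.

\begin{theorem}
\label{th:one}
For any fields and any $T>0$, every solution satisfies
$|\artanh m_i-\B h_i|<4\B$ at every site. In particular, in the bimodal model with
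$H\ge4$, every solution has $\operatorname{sign}m_i=\operatorname{sign}h_i$ for all $i$.
\end{theorem}

For the bimodal model, the number of sign patterns among the solutions at low
temperature thus drops from exponential to one exactly at $H=4$.

\subsubsection*{Strong fields}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Label the links at $i$ cyclically as $E_1,\dots,E_4$, and let $P_k$ contain $E_k$
and $E_{k+1}$. Put $U_k=U^{P_k}_{E_k}$ and $u_k=a^{E_k}_i-a^{P_k}_i$. By
\eqref{eq:stat}, $a_i=\B h_i+\sum_ku_k$. Since $|f(W,x)|\le|W|$, equations
\eqref{eq:chain} and \eqref{eq:W} give
\[
|u_k|+|U_k|\le\big|W^{P_k}_{E_{k+1}}\big|\le\B+|U_{k+1}| .
\]
Summing over $k$, the terms $|U_k|$ cancel and $\sum_k|u_k|\le4\B$. The first
inequality is strict unless the coupling vanishes, and if all four couplings
vanish then all $u_k$ do. So the bound is strict.
\end{proof}

\subsubsection*{The two phases of a checkerboard field}

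We now turn to Theorem~\ref{th:many}. The bistable block will be built from the
uniform fields $\pm H$ and the checkerboard field $H(-1)^{x+y}$. Distances between
plaquette distributions are measured by $d(\pi,\pi')=\max_A|\pi[A]-\pi'[A]|$.

Let $\pi^+$ be a distribution that is invariant under the symmetries of the square
and has magnetization $m_*>0$. Let $\pi^-$ be its image under spin reversal. For
$0<\eps\le m_*/2$, say that $\pi$ has \emph{type} $\pm$ if $d(\pi,\pi^\pm)<\eps$.
All four magnetizations of such a $\pi$ have the sign of its type and modulus
above $m_*/2$. So adjacent plaquettes cannot have opposite types.

We call $(T,H)$ \emph{ordered with constants} $(m_*,\tau,\eps)$ if, for some such
$\pi^+$, the following hold.
\begin{enumerate}
\item[(O1)] In the checkerboard field every minimizer of $\varphi_P$ has a type.
In the uniform field $\pm H$ every minimizer has type $\pm$.
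\item[(O2)] In the checkerboard field, a row or column of consecutive plaquettes
that contains both types has total excess at least $\tau$, in any state.
\end{enumerate}
It is essential below that $\eps$ can be made small with $m_*$ and $\tau$ fixed.

\begin{lemma}
\label{lem:order}
(a) Let $\eta\in(0,4)$, $m_*=1$ and $\tau=\eta/32$. For every $\eps\le1/2$ there is
$T_0>0$ such that $(T,H)$ is ordered with these constants whenever $T\le T_0$ and
$0<H\le4-\eta$.

(b) For $T<T_c$ there are $m_*,\tau>0$ such that, for every $\eps\le m_*/2$, the
point $(T,H)$ is ordered with these constants for all small enough $H>0$.
\end{lemma}

\begin{proof}
(a) Let $\pi^+$ be concentrated on the all-up configuration. For a distribution
$\pi$, let $p_\pm$ be the probabilities of the two constant configurations, and
let $D=1-p_+-p_-$.

In the checkerboard field, share the field of each site between its two links in
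the plaquette. A link whose spins disagree then costs $\frac12(2\pm H/2)$, and
the two constant configurations have equal energy. A nonconstant configuration has
at least two such links, so it costs at least $\eta/2$. In a uniform field it costs
at least $2$ more than the ground state. By Lemma~\ref{lem:pos}(i), in both cases
\begin{equation}
e_P>\tfrac\eta2D-T\hat S(\pi)\ge\tfrac\eta2D-4T ,
\label{eq:crude}
\end{equation}
since $\hat S\le5\ln2$.

Next, for $0<\kappa\le1/8$ we claim that
\begin{equation}
p_+,p_-\ge\kappa\quad\Longrightarrow\quad\hat S(\pi)\le\big(3+6\ln(1/\kappa)\big)D .
\label{eq:mix}
\end{equation}
Put $\psi(x)=-x\ln x$. The 14 nonconstant configurations contribute at most
$\psi(D)+D\ln14$ to $S(\pi)$. Each disagreeing configuration of a link has
probability at most $D$, and these probabilities add up to at least $2D$ over the
four links. They therefore contribute at least $\psi(D)$ to
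$\frac12\sum_ES(\pi_E)$, which cancels the singular term. The all-up probabilities
of the plaquette, its links and its sites lie in $[p_+,p_++D]$, and
$|\psi'|\le\ln(1/\kappa)$ on $[\kappa,1]$. Since their coefficients in $\hat S$ add
up to $1-2+1=0$, they contribute at most $3D\ln(1/\kappa)$. The same holds for the
all-down probabilities, and \eqref{eq:mix} follows.

Take $\kappa=\eps/4$. By \eqref{eq:crude} and \eqref{eq:mix}, for small $T$ a
minimizer has $D<\kappa$ and $\min(p_+,p_-)<\kappa$, so it has a type. In a
uniform field the type has the sign of the field, since otherwise reversing all
spins would lower $\varphi_P$. This proves (O1).

For (O2), assume also $T\le\eta/128$. If some plaquette of the row has $D\ge1/8$,
its excess is at least $\eta/32$ by \eqref{eq:crude}. Otherwise, let $r_k$ be the
probability that the $k$-th spin along one side of the row is up. The plaquette
containing spins $k$ and $k+1$ has $D_k\ge|r_{k+1}-r_k|$. If $r_k\in[1/4,3/4]$, it
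also has $p_\pm\ge1/8$, so its excess is at least
$(\eta/2-16T)D_k\ge\eta D_k/4$. Orient the row so that $r_k$ passes from above $3/4$ to
below $1/4$. Its steps are smaller than $1/8$, so the steps starting in
$[1/4,3/4]$ add up to at least $3/8$. The excess is then at least $3\eta/32$.

(b) By Proposition~\ref{prop:zero} in the Appendix, in zero field $\varphi_P$ has
exactly two minimizers $\pi^\pm$, of the required form. A field of modulus $H$
changes $\varphi_P$ by at most $H$. So (O1) holds for small $H$, by compactness and
the same spin reversal argument. Let $2\tau>0$ be the least zero-field excess of a
distribution at distance at least $m_*/2$ from both $\pi^\pm$. A row containing
both types must contain such a distribution, because adjacent plaquettes share a
site. This gives (O2) for $H\le\tau/2$.
\end{proof}

\subsubsection*{Joining two states}

From now on $T\le3$ and $H\le4$. On plaquettes with $|h_i|\le4$, the excess is
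bounded by an absolute constant $C_0$, and the functions $\varphi_P$ have a common
modulus of continuity $\omega$ with respect to $d$. Given $m_*$ and $\tau$, we fix
\begin{equation}
\alpha=\frac{m_*}{16},\quad\gamma=\frac{\alpha\tau}{200},\quad
\zeta\in(0,1)\text{ with }\omega(5\zeta)\le\gamma,\quad
\eps=\min\Big(\frac{m_*}2,\frac{\zeta^4}{32}\Big).
\label{eq:const}
\end{equation}

Replacing each $\sigma_i$ by a fair sign with probability $1-\rho_i$ multiplies
$b[A]$ by $\rho_A=\prod_{i\in A}\rho_i$. This maps states to states. When
$\rho_i=0$ we say that the site is \emph{erased}.

\begin{lemma}
\label{lem:glue}
Let $\Lambda$ be a set of sites, and let $\partial$ be the set of plaquettes that
meet both $\Lambda$ and its complement. Assume $|h_i|\le4$ on all plaquettes that
share a site with $\partial$. Let $b$ be a state on the plaquettes not contained in
$\Lambda$, and $b'$ a state on those meeting $\Lambda$. Call $P\in\partial$
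\emph{unmatched} if $d(b_P,b'_P)>2\eps$, and let $n_u$ be the number of unmatched
plaquettes. Then there is a state $b''$, equal to $b$ or $b'$ on the plaquettes
sharing no site with $\partial$, such that
\[
\sum_Pe_P(b'')\le\sum_{P\not\subset\Lambda}e_P(b)+\sum_{P\subset\Lambda}e_P(b')
+9\gamma|\partial|+9C_0n_u .
\]
\end{lemma}

\begin{proof}
Put $\rho_i=0$ on the sites of unmatched plaquettes, $\rho_i=1-\zeta$ on the other
sites of $\partial$, and $\rho_i=1$ elsewhere. Define $b''[A]=\rho_Ab'[A]$ if
$A\subset\Lambda$, and $b''[A]=\rho_Ab[A]$ otherwise.

Positivity \eqref{eq:coord} is clear off $\partial$, and unmatched plaquettes become
uniform. On a matched plaquette the noisy version of $b_P$ is at least
$(\zeta/2)^4$ everywhere. Exchanging correlations changes it by at most
$2\eps\le(\zeta/2)^4$. So $b''$ is a state.

At most $9|\partial|$ plaquettes change. At most $9n_u$ of them contain an erased
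site, and each of these costs at most $C_0$. Each of the others moves by at most
$4\zeta+2\eps\le5\zeta$ and costs at most $\gamma$.
\end{proof}

\subsubsection*{A bistable block}

Take integers $v\le s\le w\le\ell$, with $s$ odd, $w$ a multiple of $s$, and
$\ell$ a multiple of $4s$. They will be chosen large, in this order. Let
$\Lambda_k=[k,\ell-k]^2$. The \emph{block} is $\Lambda_{-v}$, and it carries the
following pattern of fields.
\begin{itemize}
\item In the \emph{room} $\Lambda_0$ the field is $H(-1)^{x+y}$.
\item On the lower side of the \emph{frame}, $0\le x\le\ell$ and $-v\le y<0$, it is
$H(-1)^{\lfloor x/s+1/2\rfloor}$. The other three sides are rotated copies.
\item In the four remaining corners it is $+H$.
\end{itemize}
The frame consists of uniform pieces of alternating sign. They screen the room
from the outside, and they favor neither of its two phases. More precisely, along
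the lower side the pattern is invariant under $x\mapsto2ks-x$ and changes sign under
$x\mapsto(2k+1)s-x$.

The \emph{core} is the set of $n\times n$ plaquettes in $\Lambda_{\ell/4}$, where
$n=\ell/2$. Let $\mu(b)$ be the average over the core of the mean magnetization of
a plaquette. It is a linear function of $b$.

\begin{proposition}
\label{prop:block}
Let $(T,H)$ be ordered with constants $(m_*,\tau,\eps)$ satisfying
\eqref{eq:const}. There are $v,s,w,\ell$ with the following property. Suppose that
a sample contains disjoint blocks $g=1,\dots,G$, with $G\ge1$, on which the fields
differ from the pattern by at most $(\ell+2v+1)^{-2}$. The other fields are
arbitrary. For signs $t_1,\dots,t_G$, let $b$ minimize $F$ subject to
$t_g\mu_g(b)\ge0$ for all $g$. Then:
\begin{enumerate}
\item[(i)] in block $g$, at least $3/4$ of the core plaquettes have type $t_g$;
\item[(ii)] $b$ is a local minimum of $F$ without constraints, and is a solution;
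\item[(iii)] $F(b)\le\min F+C_1\ell G$, with $C_1$ an absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix one block, with sign $t$. Inside it we compute excesses with the exact
pattern. This changes $F$ by at most $1$, so $b$ is minimal up to an error of $2$. All
competitors below agree with $b$ on the plaquettes not contained in this block. They
therefore satisfy the constraints of the other blocks. Write $\Ex(X)$ for the total
excess of $b$ on a set $X$ of plaquettes. Constants in $O(\cdot)$ are absolute.

By (O1) and compactness there is $\delta\in(0,1]$ such that a checkerboard
plaquette with excess below $\delta$ has a type, and a plaquette in the uniform
field $\pm H$ with excess below $\delta$ has type $\pm$. Spin reversal combined
with a reflection exchanges the two types of checkerboard minimizers. So the room
has a state $b^\circ$ of zero excess, of type $t$ everywhere.

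\emph{Step 1: a first competitor.} Divide the sites into the following pieces: the
complement of $\Lambda_{-v+2}$, the room, and the uniform pieces of the frame and
corners inside $\Lambda_{-v+2}$. Keep $b$ on the first piece, put $b^\circ$ in the
room, and put a state of zero excess in each other piece. Erase every site that
shares a plaquette with a site of another piece. The result is a state that
satisfies the constraint. Only $O(\ell+v\ell/s)=O(\ell)$ plaquettes of the block
have positive excess in it. Hence
\begin{equation}
\Ex(\text{block})=O(\ell).
\label{eq:apriori}
\end{equation}
Applying the same construction in every block to a global minimizer of $F$ proves
(iii).

\emph{Step 2: two good rings.} Let $\Ring_k$ be the ring of plaquettes contained in
$\Lambda_k$ but not in $\Lambda_{k+1}$. By \eqref{eq:apriori} there are
$y_1\in[-v+1,-2]$ and $y_2\in[0,w-1]$ with
\begin{equation}
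\Ex(\Ring_{y_1})=O(\ell/v),\qquad\Ex(\Ring_{y_2})=O(\ell/w).
\label{eq:rings}
\end{equation}
A \emph{cell} is the set of plaquettes in $[ks,(k+1)s]\times[y_1,y_2+1]$, where
$w\le ks<\ell-w$, or a rotated copy on another side. There are $n_c\le4\ell/s$
disjoint cells. A cell $Q$ has an outer row $Q^{\rm out}\subset\Ring_{y_1}$ and an
inner row $Q^{\rm in}\subset\Ring_{y_2}$. Let $Q_*$ minimize
\[
J(Q)=\Ex(Q)+\frac{9C_0}{\delta}\big(\Ex(Q^{\rm out})+s\,\Ex(Q^{\rm in})\big).
\]
Averaging over the cells and using \eqref{eq:rings},
\begin{equation}
n_cJ(Q_*)\le\sum_Q\Ex(Q)+O\Big(\frac{\ell}{\delta v}+\frac{s\ell}{\delta w}\Big).
\label{eq:best}
\end{equation}

\emph{Step 3: a second competitor.} If $\Ex(Q_*^{\rm in})<\delta$, all plaquettes of
the inner row have the same type. If this type is $-t$, reverse all spins of the
cell and reflect it in its midline. This preserves the field pattern and the excess
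of every row, and it changes the type to $t$.

Copy the resulting cell state to all cells, using reflections in the lines
separating the cells and rotations of the block. Neighboring copies agree on their
common boundary, so there is no cost at the seams. Erase all sites in
$[y_1,w]^2$ and in its three rotated copies. We obtain a state $b'$ on the rings
$\Ring_{y_1},\dots,\Ring_{y_2}$, with total excess at most $n_c\Ex(Q_*)+O(w^2)$.

Now apply Lemma~\ref{lem:glue} twice. First join $b'$ to $b^\circ$ across
$\Ring_{y_2}$. Away from the corners no plaquette is unmatched if
$\Ex(Q_*^{\rm in})<\delta$, so in every case
\[
n_u\le n_cs\,\Ex(Q_*^{\rm in})/\delta+O(w).
\]
This does not alter $\Ring_{y_1}$. Then join $b$, on the outside, to the result
across $\Ring_{y_1}$. Away from the corners, an unmatched plaquette either straddles
two pieces of the frame or has excess at least $\delta$ in $b$ or in $b'$. So here
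\[
n_u\le n_c+\big(\Ex(\Ring_{y_1})+n_c\Ex(Q_*^{\rm out})\big)/\delta+O(w).
\]

For large $\ell$ the final state equals $b^\circ$ on the core, so it satisfies the
constraint. Also each ring has at most $5\ell$ plaquettes. The terms of $n_u$ that
involve $Q_*$ are exactly those included in $J$. Compare the total excess of the
final state with that of $b$, using \eqref{eq:rings} and \eqref{eq:best}. The
excess outside $\Lambda_{y_1}$ and the sum over cells cancel, and minimality of $b$
gives
\[
\Ex(\text{core})\le90\gamma\ell
+O\Big(\frac\ell{\delta v}+\frac\ell s+\frac{s\ell}{\delta w}+w^2\Big).
\]
Choose $v$, then $s$, then $w$, then $\ell$ so large that
\begin{equation}
\Ex(\text{core})\le100\gamma\ell=\alpha\tau n .
\label{eq:core}
\end{equation}

\emph{Step 4: the core is almost pure.} Call a row or column of the core
\emph{mixed} if it contains both types. By (O2) and \eqref{eq:core}, there are at most
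$\alpha n$ mixed rows and at most $\alpha n$ mixed columns. At most
$\alpha\tau n/\delta$ plaquettes have no type. This is at most $\alpha n^2$ if $\ell$
is large.

Some unmixed row therefore has at least $(1-2\alpha)n$ plaquettes of one type $t'$.
The unmixed columns through these plaquettes contain no plaquette of type $-t'$.
So at most $3\alpha n^2$ plaquettes have type $-t'$, and at least
$(1-4\alpha)n^2\ge\frac34n^2$ have type $t'$. It follows that
\[
t'\mu(b)\ge\tfrac34\cdot\tfrac{m_*}2-4\alpha=\tfrac{m_*}8>0 .
\]
The constraint forces $t'=t$, which proves (i), and the constraint holds strictly.
As this is true in every block, $b$ is a local minimum of $F$ without constraints.

Finally, by Lemma~\ref{lem:pos}(i) there is $\delta'>0$, depending only on $(T,H)$,
such that a checkerboard plaquette with $\hat S\le0$ has excess at least $\delta'$.
Take $\ell$ so large that $\delta'n>\alpha\tau$. Then \eqref{eq:core} excludes the
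second alternative of Lemma~\ref{lem:pos}(ii), and $b$ is a solution.
\end{proof}

\subsubsection*{Counting the solutions}

\begin{proof}[Proof of Theorem~\ref{th:many}]
Take $m_*$ and $\tau$ from Lemma~\ref{lem:order}, and $\eps$ from \eqref{eq:const}.
Lemma~\ref{lem:order} then supplies $T_0(\eta)\le3$ or $H_0(T)\le4$ such that
Proposition~\ref{prop:block} applies.

Pack $\lfloor L/(\ell+2v+1)\rfloor^2$ disjoint blocks into the torus. Each matches
the pattern within the required tolerance with a fixed positive probability,
independently of the others. By the Chernoff bound, for small enough $c_1>0$ and
large $L$, at least $G=\lceil c_1N\rceil$ blocks match with probability at least
$1-e^{-c_1N}$. We may also assume $C_1\ell G\le\Delta N$.

For each of the $2^G$ choices of signs on $G$ matching blocks, the constraint set
is compact and nonempty. Proposition~\ref{prop:block} gives a local minimum with
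properties (i) and (ii) of the theorem. If two choices differ in block $g$, at
least half of its core plaquettes have opposite types in the two minima. Their
magnetizations then have opposite signs on at least $n^2/2$ sites of that block.

By Hoeffding's inequality, a Hamming ball of radius $G/4$ contains at most
$2^Ge^{-G/8}$ choices. Greedy selection therefore gives at least $e^{G/8}$ choices at
mutual distance at least $G/4$. These satisfy (iii), and the theorem holds with
$c=c_1/8$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Passing from the Bethe approximation to the plaquette does not eliminate multiple
solutions. In the two regimes of Theorem~\ref{th:many}, a large sample has
exponentially many local minima, which differ by flips of whole blocks. They exist
with free energy per site arbitrarily close to the lowest one. For bimodal fields
at low temperature they persist for all $H<4$, and Theorem~\ref{th:one} shows that
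no block can be flipped at $H\ge4$.

There is no conflict with the data of \cite{DLM}. Our blocks are large and rare, so
the constant $c$ is extremely small. The theorem shows that the small number of
solutions seen there cannot be the true number in large samples in these regimes.
It does not locate the size at which the growth becomes visible.

Three questions are not settled here. We have not shown that a particular GBP
update schedule is attracted to these minima. For $H\ge4$ we have proved uniqueness
of the signs of the magnetizations, not of the solution itself. For bimodal fields
our results cover neighborhoods of the two axes of the $(T,H)$ plane, with $T_0$ and
$H_0$ not explicit. It is natural to conjecture that the exponential multiplicity
holds wherever the plaquette approximation orders in the checkerboard field.

\section{Appendix: Global minima in zero field}
\label{ap:zero}

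The symmetric stationary points in zero field are classical \cite{KW,Kikuchi}.
Lemma~\ref{lem:order}(b) needs the global minimizers among all plaquette
distributions, including those without symmetry.

\begin{proposition}
\label{prop:zero}
In zero field and for $T<T_c$, $\varphi_P$ has exactly two minimizers. They are
invariant under the symmetries of the square, are exchanged by spin reversal, and
have nonzero magnetization.
\end{proposition}

\begin{proof}
Let $\pi$ be a minimizer, and label the sites cyclically $1,2,3,4$. Its extension by
reflections is a global minimum of $F$ on the $4\times4$ torus. By
Lemma~\ref{lem:pos} it is a solution. So $\pi$ is an Ising measure on the cycle, and
\eqref{eq:W} reads $W_E=\B+U_E$.

The couplings are positive. Indeed, by \eqref{eq:chain}, $|U_E|$ is at most the
modulus of each of the other three couplings, and $U_E\ge0$ if these are all
nonnegative. If the least coupling $W_{\min}$ were negative, the corresponding $U_E$
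would be negative. One of the other three couplings would then be negative, giving
$|U_E|\le|W_{\min}|$. This contradicts $U_E=W_{\min}-\B$. Hence all $W_E\ge\B$.

\emph{Reflection symmetry.} For a joint distribution $\nu$ of a row index and a
column index, put $r(\nu)=S(\nu)-\frac12S(\nu_{\rm row})-\frac12S(\nu_{\rm col})$.
For any matrix $\Gamma$ with positive entries, Jensen's inequality gives
\begin{equation}
\langle\ln\Gamma\rangle_\nu+r(\nu)\le
\ln\sum\Gamma\sqrt{\nu_{\rm row}\nu_{\rm col}}\le\ln\|\Gamma\| .
\label{eq:perron}
\end{equation}
Equality holds for exactly one $\nu$, namely $\nu(a,a')\propto x_a\Gamma_{aa'}y_{a'}$
with $x,y$ the Perron singular vectors.

View a plaquette distribution as the joint law of $(\sigma_1,\sigma_4)$ and
$(\sigma_2,\sigma_3)$. Then
$\hat S(\tilde\pi)=r(\tilde\pi)-\frac12r(\tilde\pi_{12})-\frac12r(\tilde\pi_{43})$.
The matrices $\Gamma=\pi_{12}/\sqrt{\pi_1\pi_2}$ and
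$\Gamma'=\pi_{43}/\sqrt{\pi_4\pi_3}$ have norm one. Put
$B(\sigma,\sigma')=e^{\B\sigma\sigma'}$, and define entrywise $g=\sqrt{\Gamma B}$ and
$g'=\sqrt{\Gamma'B}$. Let
\[
\mathcal G_{gg'}\big((\sigma_1,\sigma_4),(\sigma_2,\sigma_3)\big)
=\sqrt{B(\sigma_1,\sigma_4)}\,g(\sigma_1,\sigma_2)\,g'(\sigma_4,\sigma_3)
\sqrt{B(\sigma_2,\sigma_3)} .
\]
Applying \eqref{eq:perron} to the links $12$ and $43$ gives, for every $\tilde\pi$,
\[
-\B\varphi_P(\tilde\pi)\ge\langle\ln\mathcal G_{gg'}\rangle_{\tilde\pi}+r(\tilde\pi),
\]
with equality at $\pi$. The same inequality holds with $\mathcal G_{gg}$ or
$\mathcal G_{g'g'}$. Hence $\lambda=\|\mathcal G_{gg'}\|=e^{-\B\min\varphi_P}$, and
$\pi$ is the equality case of \eqref{eq:perron} for $\mathcal G_{gg'}$. Moreover,
$\lambda_1=\|\mathcal G_{gg}\|$ and $\lambda_2=\|\mathcal G_{g'g'}\|$ are at most $\lambda$.

We show that $g=g'$, by a block matrix argument of the kind used for matrix product
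states \cite{FNW}. Write $\circ$ for the entrywise product. After multiplication by
$\sqrt B$, the singular vectors of $\mathcal G_{gg'}$ are $2\times2$ matrices $X,Y$
with positive entries and
\[
B\circ(gYg'^{\top})=\lambda X,\qquad B\circ(g^{\top}Xg')=\lambda Y .
\]
Let $X_1,Y_1$ and $X_2,Y_2$ be the corresponding matrices for $\mathcal G_{gg}$ and
$\mathcal G_{g'g'}$. They are positive semidefinite, by the Schur product theorem and
power iteration from the identity. They are then positive definite, because
$B\succeq2\sinh\B\cdot I$ and their diagonals are positive. Set
\[
\mathbf X=\begin{pmatrix}X_1&cX\\cX^\top&X_2\end{pmatrix},\quad
\mathbf Y=\begin{pmatrix}Y_1&cY\\cY^\top&Y_2\end{pmatrix},\quad
\mathbf g=\begin{pmatrix}g&0\\0&g'\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}B&B\\B&B\end{pmatrix},
\]
with $c>0$ as large as possible subject to $\mathbf X,\mathbf Y\succeq0$. One of the two
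is singular; by symmetry assume it is $\mathbf X$. Since $\lambda_1,\lambda_2\le\lambda$,
\[
\mathbf B\circ(\mathbf g\mathbf Y\mathbf g^\top)\preceq\lambda\mathbf X,\qquad
\mathbf B\circ(\mathbf g^\top\mathbf X\mathbf g)\preceq\lambda\mathbf Y .
\]
For a vector $\xi$, let $\xi_\sigma$ retain only the two entries with spin index
$\sigma$. For $\mathbf Z\succeq0$ we have
$\xi^\top(\mathbf B\circ\mathbf Z)\xi\ge2\sinh\B\sum_\sigma\xi_\sigma^\top\mathbf Z\xi_\sigma$.
Therefore
\[
\xi\in\ker\mathbf X\Rightarrow\mathbf g^\top\xi_\sigma\in\ker\mathbf Y,\qquad
\xi\in\ker\mathbf Y\Rightarrow\mathbf g\,\xi_\sigma\in\ker\mathbf X .
\]
The diagonal blocks are definite, so a kernel vector is determined by either of its
halves. Starting from a nonzero $\xi\in\ker\mathbf X$, we obtain
$(g^\top e_\sigma,\,k\,g'^\top e_\sigma)\in\ker\mathbf Y$ for some $\sigma$ and some
$k\ne0$, where $e_\sigma$ is a coordinate vector. All entries of this vector are
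nonzero. Applying the two implications once more, we get such a vector for each
$\sigma$.

Fix $\sigma,\sigma'$ and put $\varrho=g'(\sigma,\sigma')/g(\sigma,\sigma')$. The two
implications give in turn
\[
(ge_{\sigma'},\,k\varrho\,g'e_{\sigma'})\in\ker\mathbf X,\qquad
(g^\top e_\sigma,\,k\varrho^2g'^\top e_\sigma)\in\ker\mathbf Y .
\]
Thus $\varrho^2=1$, and $g=g'$. By uniqueness in \eqref{eq:perron}, $\pi$ is invariant
under the reflection $1\leftrightarrow4$, $2\leftrightarrow3$. In the same way it is
invariant under $1\leftrightarrow2$, $4\leftrightarrow3$.

\emph{Isotropy.} We can now write
$\pi\propto M(\sigma_1,\sigma_2)M'(\sigma_2,\sigma_3)M(\sigma_3,\sigma_4)M'(\sigma_4,\sigma_1)$,
where $M,M'$ are symmetric with off-diagonal entries $1$, and have the same ratio of
diagonal entries. Let $W,W'$ be their couplings, $U,U'$ the corresponding $U_E$, and
$\mathsf d=e^{4W}-1$, $\mathsf d'=e^{4W'}-1$ their determinants. Put
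$\mathsf t=\operatorname{tr}MM'$. By Cayley--Hamilton, the off-diagonal entries of
$M'MM'$ equal $\mathsf t+\mathsf d'$. Hence
\[
e^{4U}-1=\frac{\mathsf d\,\mathsf d'^2}{(\mathsf t+\mathsf d')^2},\qquad
e^{4U'}-1=\frac{\mathsf d'\mathsf d^2}{(\mathsf t+\mathsf d)^2}.
\]
So $U-U'$ has the sign of $(\mathsf d'-\mathsf d)(\mathsf t^2-\mathsf d\mathsf d')$. The
matrix $MM'$ has real eigenvalues, so $\mathsf t^2\ge4\mathsf d\mathsf d'>0$. Thus
$U-U'$ has the sign of $W'-W$. But $U-U'=W-W'$, and therefore $M=M'$.

\emph{The symmetric solutions.} Let $M$ have diagonal entries $M_+,M_-$, and put
\[
x=\frac{M_+}{M_-},\quad C=x+\frac1x,\quad
u=\frac{\det M}{(\operatorname{tr}M)^2-\det M},\quad q=1-u,\quad p=1-u-u^2 .
\]
The matrices with $\det M>0$ correspond one to one to the pairs $(u,x)$ with $u>0$ and
$uC<q$. In particular $u<1/3$. By Cayley--Hamilton,
$M^3\propto M-u(\operatorname{tr}M)I$. The link marginal is proportional to $M\circ M^3$,
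that is, to the matrix with off-diagonal entries $1$ and diagonal entries
$M_\pm(qM_\pm-uM_\mp)$. Summing its rows shows that the odds of a site are
$(px-u)/(p-ux)$. In a uniform field $h$, equations \eqref{eq:stat} become
\begin{equation}
e^{-4\B}=q^2+u^2-quC,\qquad
e^{2\B h}=\frac{x^2(q-ux)^2(px-u)}{(qx-u)^2(p-ux)} .
\label{eq:eos}
\end{equation}
The numerator and denominator of the last fraction are positive, and their difference
is
\begin{equation}
x^2(x-1)(uC-q)\big(puC-p(1-2u)-u^2\big).
\label{eq:factor}
\end{equation}

At $h=0$, either $x=1$ or the last factor vanishes. In the second case the first
equation of \eqref{eq:eos} becomes $e^{-4\B}=u(1-2u)/p$. The right side has derivative
$(1-u)(1-3u)/p^2>0$ on $(0,1/3)$. So $u$, and then $C$, are uniquely determined. There
is at most one pair $x,1/x$ of magnetized solutions.

It remains to exclude $x=1$, where $u=(1-e^{-2\B})/2$. If $u\ge1/3$ there is no such
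solution. Otherwise, the first equation of \eqref{eq:eos} defines a smooth curve
$u(x)$ near $x=1$, with $u'(1)=0$. Each point $\pi_x$ of this curve is stationary in
the field $h(x)$ given by the second equation, and its magnetization has $m'(1)>0$. So
the zero-field function satisfies $\frac{d}{dx}\varphi_P(\pi_x)=h(x)m'(x)$.

At $C=2$ the last factor of \eqref{eq:factor} equals $-(1-2u)(1-3u-2u^2)$. The
condition $T<T_c$ is equivalent to $u>(\sqrt{17}-3)/4$, that is, to $1-3u-2u^2<0$. Hence
$h(x)<0$ for $x$ slightly above $1$, and $\varphi_P$ decreases along the curve. The
point $x=1$ is not a minimizer. Minimizers exist and are permuted by spin reversal, so
they are exactly the magnetized pair.
\end{proof}

\end{document}
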